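# How many random projections does a test of functional linearity need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests of linearity in semi-functional partially linear regression often replace the functional covariate by a few random projections. A single projection preserves any departure from the null almost surely, but this does not say how much of the departure survives, and the number of projections has been chosen by simulation. This paper determines, up to constants, the smallest $s$-Hölder departure that a given number of projections can detect. For a Gaussian covariate and $K\le n^{c}$ projections examined separately, the separation rate is $(\ell_K^2/\log n)^{s/2}$, where $\ell_K$ is the radius at which $K$ balls cover the covariance ellipsoid. For eigenvalues of order $j^{-a}$ and $K$ blocks of $q$ projections, it is $[\min(q+\log K,\log n)^a\log n]^{-s/2}$ for all $K$ and $q$. Reaching the minimax rate therefore takes polynomially many projections examined separately, but only of order $\log n$ examined jointly. The rates are attained by a Kolmogorov–Smirnov test that requires neither the covariance nor the smoothness to be known. The main tool is a sharp quantitative form of the random projection theorem, valid for sub-Gaussian log-concave covariates.

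## 1 Introduction

Regression on a random curve is a central problem of functional data analysis, and the curve is often recorded together with scalar covariates. The semi-functional partially linear regression (SFPLR) model of Aneiros-Pérez and Vieu (2006) describes such data by
$$Y=Z^\top\beta+m(X)+\varepsilon,\qquad \mathbb E(\varepsilon\mid Z,X)=0, \tag{1}$$
where $Z\in\mathbb R^p$ and $X$ takes values in a separable Hilbert space $\mathcal H$. A linear $m$ is much easier to estimate and interpret than a general one, so it is important to test
$$H_0:\ m(x)=\langle x,\rho\rangle\quad\text{for some }\rho\in\mathcal H .$$

Many tests of such hypotheses combine the marked empirical process of Stute (1997) with projections of the covariate. Escanciano (2006) and García-Portugués et al. (2014) integrate over directions, while the smoothing-based test of Patilea et al. (2012) searches for a favourable one. Cuesta-Albertos et al. (2007) proved that, under a moment condition, one Gaussian direction almost surely distinguishes two different laws on $\mathcal H$. Bierens (1990) is an earlier result of this kind in finite dimension. On this basis Cuesta-Albertos et al. (2019) tested the functional linear model, and Feng, Li and Song (2022) tested $H_0$ in model (1).

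The last two papers both note that one direction may lose power, and both merge the $p$-values of $K$ directions. Feng et al. (2022) recommend $K=7$ on the evidence of simulations. Their local power analysis fixes the direction and the shape of the departure, so it cannot show what further directions contribute. Najman and Svarc (2026) bound the power of two-sample projection tests in terms of an averaged projected distance. What is missing is a lower bound on the projected signal in terms of the original one.

Such bounds are known in $\mathbb R^d$ when one takes a supremum over infinitely many directions. Bobkov and Götze (2024) treat the whole sphere. Cholaquidis (2026) obtains a sharp logarithmic modulus for restricted sets of directions that satisfy a Remez inequality. These bounds depend on $d$ and do not apply to finitely many directions.

This paper proves such a bound for finitely many random directions in $\mathcal H$, shows that its exponent is sharp, and derives the separation rate of projection tests. Suppose that $K$ blocks of $q$ projections are drawn, and that the projections within each block are examined jointly. For Brownian motion and Lipschitz alternatives, the results give the following rates.

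| Projections | Smallest detectable $L^2$ departure |
|---|---|
| any fixed number, including $K=1$ and $K=7$ | $(\log n)^{-1/2}$ |
| $K\le n$, examined separately | $(\log n)^{-1/2}(1+\log K)^{-1}$ |
| $q\le\log n$, examined jointly | $(\log n)^{-1/2}q^{-1}$ |
| any test using the whole curves | $(\log n)^{-3/2}$ |

The first row holds for every covariance spectrum considered below. In this sense random projections do escape the curse of dimensionality. The price is that detecting all departures of size $\delta$ requires $\log n\asymp\delta^{-2}$, whereas $\log n\asymp\delta^{-2/3}$ suffices for the best test with Brownian curves. The last row agrees with the estimation rate found by Liu (2026) for known product laws, and serves here as a benchmark. The contribution of this paper is the dependence on $K$ and $q$, which to our knowledge is new even for $K=q=1$.

Section 2 defines the projections and the test. Section 3 states the assumptions and the main results. Section 4 discusses the choice of directions, and Section 5 concludes. All proofs are in the Appendix.

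## 2 Methodology

The covariate $X$ is centered. Its covariance operator $\Gamma$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ and an orthonormal basis of eigenfunctions $e_j$. The standardized scores are $\xi_j=\lambda_j^{-1/2}\langle X,e_j\rangle$.

We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable, and $\|f\|_r=\|f(X)\|_r$. The Euclidean and $\ell^2$ norms are denoted by $|\cdot|$, and sequences are multiplied coordinatewise. Throughout, $N=(N_j)$ denotes a standard Gaussian vector or sequence, independent of the data.

Let $\Pi$ be the orthogonal projection in $L^2$ onto the closed span of the $\xi_j$. The departure from linearity is
$$\Delta(m)=\|m-\Pi m\|_2=\inf_{\rho\in\mathcal H}\|m-\langle\cdot,\rho\rangle\|_2 .$$

### 2.1 Hypothesis projection

A *direction* is a formal series $h=\sum_jh_je_j$ with $\sum_j\lambda_jh_j^2<\infty$. The projected covariate is $X^h=\sum_j\lambda_j^{1/2}h_j\xi_j$, which equals $\langle X,h\rangle$ when $h\in\mathcal H$. For a fixed $b\ge0$ we use the random directions
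$$h=\sum_j\lambda_j^{b/2}N_je_j . \tag{2}$$
The choice $b=0$ is white noise, which can be simulated without knowing $\Gamma$ (Section 4). The choice $b=1$ gives $h\sim N(0,\Gamma)$. This is the untruncated population version of the directions used by Cuesta-Albertos et al. (2019) and Feng et al. (2022).

Draw $Kq$ independent directions from (2) and split them into $K$ blocks of size $q$. Let $V_k$ be the span of block $k$, and let $X^{V_k}\in\mathbb R^q$ collect its projections. The part of a function $f$ that is visible to a marked empirical process on a subspace $V$ is
$$D(f,V)=\sup_{h\in V}\ \sup_{x\in\mathbb R}\big|\mathbb E[f(X)\mathbf 1_{\{X^h\le x\}}]\big| .$$

### 2.2 Estimation procedure and test statistic

We fit the null model by ridge regression:
$$(\hat\beta,\hat\rho)=\arg\min_{\beta,\rho}\ \frac1n\sum_{i=1}^n\big(Y_i-Z_i^\top\beta-\langle X_i,\rho\rangle\big)^2+n^{-1/2}\big(|\beta|^2+\|\rho\|^2\big).$$
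With $\hat U_i=Y_i-Z_i^\top\hat\beta-\langle X_i,\hat\rho\rangle$, define
$$T_{n,h}(x)=n^{-1/2}\sum_{i=1}^n\hat U_i\mathbf 1_{\{X_i^h\le x\}},\qquad T_n=\max_{k\le K}\ \sup_{h\in V_k}\ \sup_{x\in\mathbb R}|T_{n,h}(x)| .$$

The population counterpart of $\hat U_i$ is the residual $U$ from the $L^2$ projection of $Y$ onto the closed span of $Z_1,\dots,Z_p,\xi_1,\xi_2,\dots$. Under $H_0$, $U=\varepsilon$.

In contrast to Feng et al. (2022), we do not estimate $\beta$ under the alternative. Lemma A.6 shows that fitting it under the null reduces the signal by at most a constant factor, even when $Z$ and $X$ are dependent.

## 3 Asymptotic properties

### 3.1 Technical assumptions

*Assumptions on the functional covariate*

- **(A1)** For every $d$, the vector $(\xi_1,\dots,\xi_d)$ has a log-concave density. For some $\kappa\ge1$, $\mathbb E e^{\langle v,\xi\rangle}\le e^{\kappa^2|v|^2/2}$ for all $v\in\ell^2$.
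- **(A2)** For some $a>1$ and $A\ge1$, $\lambda_j\ge A^{-j}$ for all $j$, and $\lambda_i\le A(j/i)^a\lambda_j$ whenever $i\ge j$.
- **(A3)** For every Lipschitz $F$, $\Pi F=\langle\cdot,\rho_F\rangle$ with $\|\rho_F\|\le\kappa\operatorname{Lip}(F)$.

Assumption (A1) does not require independent scores. Assumption (A2) covers polynomial, stretched exponential and geometric decay, and imposes no spacing of the eigenvalues. Assumption (A3) is needed only to remove the linear part of $m$. It holds for independent log-concave scores, by the one-dimensional Poincaré inequality (Bobkov, 1999) applied to each coordinate. In particular, every Gaussian covariate satisfies (A1) and (A3).

*Assumptions on the regression model.* Fix $s\in(0,1]$ and $L\ge3$, and put $g(x)=\mathbb E(Z\mid X=x)$.

- **(B1)** Each $F\in\{m,g_1,\dots,g_p\}$ satisfies $|F(x)-F(y)|\le L(\|x-y\|^s+\|x-y\|)$.
- **(B2)** The quantities $|\beta|$, $\|m\|_4$, $\|\varepsilon\|_4$ and $\|Z_j\|_4$ are at most $L$. The smallest eigenvalue of $\mathbf B=\operatorname{Var}(Z-g(X))$ is at least $1/L$.

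The second term in (B1) lets the class contain linear functions when $s<1$. For a given law of $X$, let $\mathcal P$ be the set of laws satisfying (1), (B1) and (B2). Let $\mathcal P_0\subset\mathcal P$ consist of those satisfying $H_0$, and $\mathcal P_1(\delta)\subset\mathcal P$ of those with $\Delta(m)\ge\delta$. The observations are i.i.d.

For real $K\ge1$ define
$$\ell_K=\sup_{J\ge1}\Big(K^{-1}\prod_{j\le J}\lambda_j^{1/2}\Big)^{1/J}. \tag{3}$$
Up to a universal factor, this is the smallest radius at which $K$ balls cover the image of the unit ball under $\Gamma^{1/2}$ (Gordon et al., 1987). All results hold in each of the following two settings.

- **(G) General spectrum.** Here $q=1$, $b=0$ and $\ell=\ell_K$.
- **(P) Polynomial spectrum.** Here $A^{-1}j^{-a}\le\lambda_j\le Aj^{-a}$, the values $q\ge1$ and $b\ge0$ are arbitrary, and $\ell=(q+\log K)^{-a/2}$.

The settings agree where they overlap, since $\ell_K\asymp(1+\log K)^{-a/2}$ for a polynomial spectrum.

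Constants $c,C$ may depend on $\lambda_1,a,A,\kappa,b,s,L,p$ and on the error probabilities $\alpha,\eta\in(0,1)$. They never depend on $n$, $K$, $q$ or the function under study.

### 3.2 The signal retained by random projections

Say that $f$ has *resolution* $\tau>0$ if there is a Lipschitz function $f_0$ with
$$\|f-f_0\|_2\le\|f\|_2/4,\qquad\operatorname{Lip}(f_0)\le\|f\|_2/\tau .$$
For example, a $1$-Lipschitz function of norm $\delta$ has resolution $\delta$.

**Theorem 3.1.** *Assume (A1) and (A2). Let $f\in L^4$ be nonzero with resolution $\tau$. With probability at least $1-\eta$ over the directions,*
$$\max_{k\le K}D(f,V_k)\ge\|f\|_2\exp\Big\{-C\Big(\frac{\ell^2}{\tau^2}+q+\log K+\log\frac{\|f\|_4}{\|f\|_2}\Big)\Big\}.$$

For $K=q=1$ this quantifies Theorem 2.4 of Cuesta-Albertos et al. (2019), which asserts that the left side is almost surely positive. The next result shows that no other way of drawing the directions improves the order of the term $\ell^2/\tau^2$.

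**Theorem 3.2.** *Let $X$ be Gaussian and satisfy (A2). Let $V_1,\dots,V_K$ be subspaces of dimension at most $q$ with an arbitrary joint law, independent of $X$. There is a nonrandom $\omega\in\mathcal H$ with $\|\omega\|\le1$ such that, with probability at least $1-\eta$,*
$$\min_{k\le K}\operatorname{Var}(X^\omega\mid X^{V_k})\ge c\ell^2 . \tag{4}$$
*For every $\tau>0$, the function $f(x)=\cos(\langle x,\omega\rangle/\tau)$ has $\|f\|_2\ge2^{-1/2}$ and resolution $\tau/\sqrt2$. On the event (4), $\max_kD(f,V_k)\le\exp\{-c\ell^2/(2\tau^2)\}$.*

### 3.3 Asymptotic level and power

Probabilities below refer to both the sample and the directions.

**Theorem 3.3.** *Assume (A1)–(A3). There are $c_0,C_0>0$ such that, for $K\le n^{c_0}$, $q\le c_0\log n$ and all large $n$,*
$$\sup_{P\in\mathcal P_0}P(T_n>n^{1/3})\le Cn^{-1/12},\qquad\inf_{P\in\mathcal P_1(\delta_n)}P(T_n>n^{1/3})\ge1-\eta,$$
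*where $\delta_n=C_0(\ell^2/\log n)^{s/2}$. The same holds when $\hat U_i$ is replaced by $U_i$.*

**Remark 3.1.** The critical value $n^{1/3}$ is conservative, and the power statement holds a fortiori for any smaller one. For $b=0$, neither $T_n$ nor the critical value involves $\Gamma$, $s$ or $L$.

### 3.4 Lower bounds and the separation rate

A *$(K,q)$-projection test* first draws subspaces $V_1,\dots,V_K$ of dimension at most $q$. They are independent of the data and may have any joint law. The test then decides on the basis of these subspaces and the projected samples
$$S_k=(U_i,Z_i,X_i^{V_k})_{i\le n},\qquad k\le K .$$
Thus it is given the population residuals at no cost.

The test has *level $\alpha$* if, for all subspaces and all $P\in\mathcal P_0$, it rejects with probability at most $\alpha$ under every joint law of $(S_1,\dots,S_K)$ whose $K$ marginals are those given by $P$. This is the precise meaning of examining the blocks separately. Any valid test may be applied to each block, and the $p$-values may be merged by any rule that is valid under arbitrary dependence. Examples are Bonferroni's rule and the dependence-corrected rule of Benjamini and Yekutieli (2001). For $K=1$, every test based on $S_1$ is allowed.

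**Theorem 3.4.** *Let $X$ be Gaussian and satisfy (A2), and let $n$ be large.*

*(i) Every $(K,q)$-projection test of level $\alpha$ has power at most $\alpha+\eta+2/n$ against some law in $\mathcal P_1(\delta)$, where $\delta=c\{\ell^2/\log(nK)\}^{s/2}$.*

*(ii) In setting (P), let $\delta=c(\log n)^{-s(a+1)/2}$. Every test of level $\alpha$ based on the full sample has power at most $\alpha+o(1)$ against some law in $\mathcal P_1(\delta)$. So does every projection test of level $\alpha$.*

Fix $\alpha+\eta<1$. Let $\delta^*(n,K,q)$ be the infimum of those $\delta$ for which some $(K,q)$-projection test of level $\alpha$ has power at least $1-\eta$ throughout $\mathcal P_1(\delta)$. Theorems 3.3 and 3.4 combine to give the main result.

**Theorem 3.5.** *Let $X$ be Gaussian and satisfy (A2), and let $n$ be large. Uniformly in $K\le n^{c_0}$,*
$$\delta^*(n,K,1)\asymp\Big(\frac{\ell_K^2}{\log n}\Big)^{s/2}.$$
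*If $\lambda_j\asymp j^{-a}$, then uniformly in all $K,q\ge1$,*
$$\delta^*(n,K,q)\asymp\Big(\frac1{\min(q+\log K,\ \log n)^{a}\,\log n}\Big)^{s/2}.$$
*Both rates are attained by the feasible statistic $T_n$ with white noise directions, using at most $n^{c_0}$ blocks and $c_0\log n$ directions per block. In the second case, the minimax rate over all tests is reached if and only if $q+\log K\gtrsim\log n$.*

**Remark 3.2.** These logarithmic rates are compatible with power against local alternatives $n^{-1/2}r(X)$ for a fixed $r$. The least favourable departures oscillate faster as $n$ grows, while keeping the same Hölder constant.

**Remark 3.3.** The merging rule of Feng et al. (2022) omits the dependence correction, so it falls outside the definition above. For fixed $K$ and $q$ this makes no difference. On the event (4), the proof of Theorem 3.4(i) shows that the $K$ processes marked by $U_i$ are jointly within $o_{\mathbb P}(1)$ of their versions under a null law.

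## 4 Practical aspects

### 4.1 Selection of projection directions

White noise directions require no principal components. Given the curves, $(X_1^h,\dots,X_n^h)$ is a centered Gaussian vector whose covariance is the Gram matrix $(\langle X_i,X_l\rangle)_{i,l}$.

For a polynomial spectrum, all values of $b$ give the same rate. For smoother curves the choice matters.

**Proposition 4.1.** *Let $X$ be Gaussian with $\lambda_j=e^{-\nu j}$ for some $\nu>0$. Let $q=1$ and $K\le n^{c_0}$. If the directions must be drawn independently from (2), the separation rate is*
$$(\log n)^{-s/2}\exp\Big\{-s\sqrt{\nu\log K/(1+b)}\Big\}.$$

For such curves, $K^2$ directions from $N(0,\Gamma)$ give the same rate as $K$ white noise directions.

### 4.2 Number of projections

For a polynomial spectrum, the budget enters the rate only through $q+\log K$. Adding one direction to a block is therefore comparable to multiplying the number of blocks by a constant.

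The gain has a computational cost. For $q=1$, each block requires only a sort. For larger $q$, the supremum in $T_n$ runs over the $n^{O(q)}$ partitions of the projected sample by half-spaces.

## 5 Concluding remarks

The worst-case power of random projection tests is governed by a covering problem. A departure oscillating at scale $\tau$ becomes visible when some projected subspace passes within a distance of order $\tau\sqrt{\log n}$ of the corresponding point of the covariance ellipsoid.

The results concern rates, and they do not identify constants or the best $K$ for a given sample size. The lower bounds are proved for Gaussian covariates, and those depending on $K$ and $q$ require directions chosen independently of the data. Directions learned from the responses, smoothness $s>1$, and covariates that are not log-concave remain to be studied.

# Appendix

## A Auxiliary lemmas

We use two known results. The first is Cartan's minimum modulus estimate (Levin, 1996, Lecture 11), applied along a finite chain of discs.

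**Lemma A.1.** *Let $\Omega\subset\mathbb C$ be open and connected. Let $z_0\in\Omega$, let $I\subset\Omega$ be a compact real interval, and let $\eta>0$. There is $C=C(\Omega,z_0,I,\eta)$ with the following property. If $F$ is holomorphic on $\Omega$, $|F|\le e^\Lambda$ and $|F(z_0)|\ge e^{-\Lambda}$, then $|F|\ge e^{-C\Lambda}$ on $I$ outside a set of Lebesgue measure at most $\eta$.*

**Lemma A.2** (Klartag and Putterman, 2023, Theorem 2.4 and equation (29)). *Let $S\in\mathbb R^d$ have a log-concave density. For $\varphi(S)\in L^2$ put $\Phi(t)=\|\mathbb E[\varphi(S)\mid S+\sqrt tN]\|_2$. Then*
$$\Phi(t_0)\le\Phi(0)^{1-t_0/t}\,\Phi(t)^{t_0/t},\qquad0<t_0\le t .$$
*If $\varphi$ is Lipschitz, then $\operatorname{Var}(\varphi(S)\mid S+\sqrt tN)\le t\operatorname{Lip}(\varphi)^2$.*

The first inequality is stated there for $\varphi\in H^1$, and extends to $L^2$ by density. Its use as a lower bound after smoothing follows Klartag and Lehec (2022). Restricting an analytic function to lines in order to obtain dimension-free estimates is in the spirit of Nazarov et al. (2003).

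Lemmas A.3–A.5 find one large Fourier coefficient of $f$, move it to a real frequency of controlled size, and spread it to a set of directions. In these lemmas (A1) and (A2) hold, $\|f\|_2=1$, $f$ has resolution $\tau$, and $\sigma>0$ is arbitrary. No constant depends on $\sigma$. Put
$$r_j=\frac{\lambda_j^{1/2}}\sigma,\qquad w_j=r_j^{1+b},\qquad J=\#\{j:r_j>1\},\qquad H_\sigma=\sum_{j\le J}\log r_j,$$
$$M=1+J+H_\sigma+\sigma^2/\tau^2+\log\|f\|_4 .$$

Fix $\theta\in(1/a,1)$. Since $r_{J+1}\le1$, (A2) gives
$$\sum_{j>J}w_j^2\le\sum_{j>J}r_j^2\le\sum_{j>J}r_j^{2\theta}\le A\sum_{j>J}\Big(\frac{J+1}j\Big)^{a\theta}\le C(J+1). \tag{5}$$

For complex $v\in\ell^2$ let $\psi(v)=\mathbb E[f(X)e^{i\langle v,\xi\rangle}]$, with the bilinear pairing. By (A1) and the Cauchy–Schwarz inequality, $\psi$ is entire on every finite-dimensional subspace, and
$$|\psi(v)|\le\exp(\kappa^2|\operatorname{Im}v|^2). \tag{6}$$

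**Lemma A.3.** *There is a finitely supported complex sequence $\zeta$, with $\zeta_1,\dots,\zeta_J$ real, such that*
$$Q(\zeta):=\sum_j\min(1,r_j)^{2\theta}|\zeta_j|^2\le CM,\qquad|\psi(r\zeta)|\ge e^{-CM}.$$

**Proof.** *Step 1: smoothing leaves part of $f$.* Let $X^{(d)}$ be the projection of $X$ onto the span of $e_1,\dots,e_d$, and let $f_d=\mathbb E[f(X)\mid X^{(d)}]$. Choose $d>J$ so large that $\|f_d\|_2\ge0.9$ and $\|f_d-f_0(X^{(d)})\|_2\le0.3$.

Define $\Phi$ from $f_d$ and $X^{(d)}$ as in Lemma A.2, and put $t_0=\tau^2/100$. The conditional variance bound for $f_0$ gives
$$\big\|f_d-\mathbb E[f_d\mid X^{(d)}+\sqrt{t_0}N]\big\|_2\le0.3+0.1,$$
so $\Phi(t_0)\ge1/2$. The function $\Phi$ is nonincreasing and $\Phi(0)\le1$. Lemma A.2 therefore yields $\Phi(t)\ge2^{-1-t/t_0}$ for every $t$.

Take $t=(4\kappa\sigma)^2$. Write $S=(r_j\xi_j/(4\kappa))_{j\le d}$ and $\bar f=\mathbb E[f(X)\mid S+N]$, so that $\|\bar f\|_2=\Phi(t)$. Hölder's inequality gives $\|\bar f\|_2^3\le\|\bar f\|_1\|f\|_4^2$. With $\phi_d$ the standard Gaussian density and $p(y)=\mathbb E[f(X)\phi_d(y-S)]$, we obtain
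$$\int|p(y)|\,dy=\|\bar f\|_1\ge e^{-C_1M}. \tag{7}$$

*Step 2: localization of the first $J$ coordinates.* Split vectors as $y=(y',y'')\in\mathbb R^J\times\mathbb R^{d-J}$. The vector $\Xi=((S_j+N_j)/r_j)_{j\le J}$ satisfies $\mathbb Ee^{\langle u,\Xi\rangle}\le e^{|u|^2}$. Averaging over $u\sim N(0,I_J/4)$ gives $\mathbb Ee^{|\Xi|^2/8}\le2^{J/2}$.

Let $\mathcal E=\{y':\sum_{j\le J}y_j^2/r_j^2\le C_2M\}$. For $C_2$ large,
$$\int_{\{y'\notin\mathcal E\}}|p(y)|\,dy\le\mathbb P(|\Xi|^2>C_2M)^{1/2}\le\tfrac12e^{-C_1M}. \tag{8}$$
Comparison with the Gaussian integral shows that $\operatorname{vol}(\mathcal E)\le(2\pi)^{J/2}e^{H_\sigma+C_2M/2}$. When $J=0$ no localization is needed, and the volume is read as one.

*Step 3: Fourier representation.* From $e^{-|u|^2/2}=\mathbb Ee^{i\langle N,u\rangle}$ we get
$$\phi_d(y-S)=(2\pi)^{-J/2}\phi_{d-J}(y'')\ \mathbb E_N\Big[e^{-i\langle N',y'\rangle}e^{i\langle N-i(0,y''),\,S\rangle}\Big].$$
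Multiply by $f(X)$, take expectations and then absolute values, and integrate over $\mathcal E\times\mathbb R^{d-J}$. By (7), (8) and the volume bound,
$$\mathbb E|\psi(r\zeta)|\ge e^{-CM},\qquad\zeta=\frac{N-i(0,\tilde N)}{4\kappa}, \tag{9}$$
where $\tilde N$ is an independent standard Gaussian vector in $\mathbb R^{d-J}$.

By (5) and (6),
$$\mathbb E|\psi(r\zeta)|^2\le\mathbb E\exp\Big(\frac18\sum_{J<j\le d}r_j^2\tilde N_j^2\Big)\le e^{CM},\qquad\mathbb Ee^{Q(\zeta)}\le e^{CM}.$$
By the Cauchy–Schwarz and Markov inequalities, for $C'$ large the event $\{Q(\zeta)>C'M\}$ contributes less than half of the lower bound in (9). Some realization outside this event has the required properties. ∎

**Lemma A.4.** *There is a finitely supported real sequence $y^\circ$ with $|y^\circ|\le C$ and $|\psi(\sqrt M\,wy^\circ)|\ge e^{-CM}$.*

**Proof.** Take $\zeta$ from Lemma A.3 and put $v_j(z)=r_j\min(1,r_j)^z\zeta_j$. The first $J$ coordinates are real and do not depend on $z$. On the half-plane $\operatorname{Re}z>\theta-1$,
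$$|\operatorname{Im}v(z)|^2\le\sum_{j>J}r_j^{2\theta}|\zeta_j|^2\le CM .$$
By (6), Lemma A.1 applies to $\psi(v(z))$ on this half-plane, with $z_0=0$ and $I=[b+1,b+2]$. It gives a real $z\ge b+1$ for which $v=v(z)$ satisfies $|\psi(v)|\ge e^{-CM}$. For this $z$ we have $|v_j|/w_j\le\min(1,r_j)^\theta|\zeta_j|$ for all $j$.

Next apply Lemma A.1 to $z\mapsto\psi(\operatorname{Re}v+z\operatorname{Im}v)$ on $\{|z|<2\}$, with $z_0=i$ and $I=[0,1]$. This gives a real vector $v^\circ$ with $|\psi(v^\circ)|\ge e^{-CM}$ and $|v_j^\circ|\le\sqrt2|v_j|$. Set $y^\circ_j=v_j^\circ/(\sqrt Mw_j)$. Then $|y^\circ|^2\le2Q(\zeta)/M\le C$. ∎

For $B>0$ define
$$\mathcal C_B=\Big\{y\in\mathbb R^{\mathbb N}:\ wy\in\ell^2,\ \ \sup_x\big|\mathbb E[f(X)\mathbf 1_{\{\langle wy,\xi\rangle\le x\}}]\big|\ge e^{-BM}\Big\}.$$
This set is invariant under multiplication by positive scalars. The direction (2) satisfies $X^h=\sigma^{1+b}\langle wN,\xi\rangle$. Hence $D(f,V_k)\ge e^{-BM}$ whenever the span of the Gaussian sequences of block $k$ meets $\mathcal C_B$.

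**Lemma A.5.** *For all $R,\eta>0$ there is a constant $B$ with the following property. If $G$ is a random real sequence with $\mathbb E|wG|^2\le R$, then for some nonrandom $t\in[1,2]$,*
$$\mathbb P(y^\circ+tG\in\mathcal C_B)\ge1-\eta .$$

**Proof.** Constants in this proof may depend on $R$. With probability at least $1-\eta/2$ we have $|wG|^2\le2R/\eta$. On this event, (6) bounds the function $z\mapsto\psi(\sqrt M\,w(y^\circ+zG))$ by $e^{CM}$ on $\{|z|<3\}$. By Lemmas A.1 and A.4, its modulus is at least $e^{-CM}$ on $[1,2]$ outside a set of measure $\eta/2$.

Note that $w_1\le e^{(1+b)H_\sigma}$. By Fubini's theorem there is thus a fixed $t\in[1,2]$ such that, with probability at least $1-\eta$, the vector $v=\sqrt M\,w(y^\circ+tG)$ satisfies
$$|\psi(v)|\ge e^{-CM},\qquad|v|\le e^{CM}.$$

Put $F(x)=\mathbb E[f(X)\mathbf 1_{\{\langle v,\xi\rangle\le x\}}]$, so that $\psi(v)=\int e^{ix}\,dF(x)$. Integrate by parts on $(-T,T]$, and bound the remainder by the Cauchy–Schwarz and Chebyshev inequalities. This gives
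$$|\psi(v)|\le(2+2T)\sup|F|+|v|/T .$$
The choice $T=2|v|/|\psi(v)|$ yields $\sup|F|\ge e^{-BM}$. ∎

The last two lemmas concern the regression model. They assume (A1)–(A3) and $P\in\mathcal P$, and $f$ now denotes $\mathbb E(U\mid X=\cdot)$.

**Lemma A.6.** *We have $\|U\|_4\le C$, $\|f\|_4\le C$ and $\|f\|_2\ge c\Delta(m)$. If $\Delta(m)>0$, then $f$ has resolution $c\Delta(m)^{1/s}$.*

**Proof.** Write $m_\perp=m-\Pi m$ and $g_\perp=g-\Pi g$. The closed span of $Z$ and the $\xi_j$ is the orthogonal sum of the closed span of the $\xi_j$ and the span of the coordinates of $Z_\perp=g_\perp(X)+Z-g(X)$. Hence, for some $\gamma\in\mathbb R^p$,
$$U=\varepsilon+m_\perp(X)-\gamma^\top Z_\perp,\qquad f=F-\Pi F,\qquad F=m-\gamma^\top g .$$
Projections and conditional expectations are contractions, so $\|f\|_2\le\Delta(m)\le L$.

The normal equations $\mathbb E[UZ_\perp]=0$ read $\mathbb E[f(X)g_\perp(X)]=\mathbf B\gamma$. By (B2), $|\gamma|\le C\|f\|_2\le C$. It follows that
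$$\Delta(m)=\|f+\gamma^\top g_\perp\|_2\le C\|f\|_2 .$$
By (A1), $\|\Pi F\|_4\le C\|F\|_2$. Together with (B2), this gives the fourth moment bounds.

The function $F$ satisfies (B1) with a constant $L'\in[L,C]$. For $t\in(0,1]$ define
$$F_t(x)=\inf_y\{F(y)+2L't^{s-1}\|x-y\|\}.$$
Since $u^s+u-2t^{s-1}u\le t^s$ for all $u\ge0$,
$$\sup|F-F_t|\le L't^s,\qquad\operatorname{Lip}(F_t)\le2L't^{s-1}. \tag{10}$$
Take $t=\{\|f\|_2/(4L')\}^{1/s}$ and $f_0=F_t-\Pi F_t$. Then $\|f-f_0\|_2\le\|f\|_2/4$, and (A3) gives $\operatorname{Lip}(f_0)\le(1+\kappa)\|f\|_2/(2t)$. ∎

**Lemma A.7.** *For fixed subspaces $V_1,\dots,V_K$ of dimension at most $q$,*
$$\mathbb E\Big|T_n-\sqrt n\max_kD(f,V_k)\Big|\le C\big(n^{1/2-s/4}+\sqrt{qK}\big).$$
*Under $H_0$, the term $n^{1/2-s/4}$ can be replaced by $n^{1/4}$. It is absent if $\hat U_i$ is replaced by $U_i$.*

**Proof.** Half-spaces in $\mathbb R^q$ have VC dimension $q+1$. The entropy bound for VC classes and the associated maximal inequality (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1) give, for any square integrable mark $U$,
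$$\mathbb E\sup_{h\in V_k,\,x}\Big|n^{-1/2}\sum_{i=1}^n\big(U_i\mathbf 1_{\{X_i^h\le x\}}-\mathbb E[U\mathbf 1_{\{X^h\le x\}}]\big)\Big|^2\le Cq\|U\|_2^2 . \tag{11}$$
Summing over $k$ accounts for the term $\sqrt{qK}$.

Let $P_n$ denote the sample average. Replacing $U_i$ by $\hat U_i$ changes the statistic by at most $\{nP_n(\hat U-U)^2\}^{1/2}$. Put $W=(Z,X)\in\mathbb R^p\oplus\mathcal H$ and $\hat\vartheta=(\hat\beta,\hat\rho)$.

In the notation of Lemma A.6, $Y-U=Z^\top(\beta+\gamma)+\Pi F(X)$. By (10) and (A3), we can therefore write
$$Y=U+\langle W,\vartheta\rangle+e,\qquad\|\vartheta\|\le Ct^{s-1},\qquad\|e\|_2\le Ct^s,$$
with $\vartheta=(\beta+\gamma,\rho_{F_t})$. Comparing the ridge criterion at $\hat\vartheta$ and at $\vartheta$ gives
$$\begin{aligned}P_n(\hat U-U)^2&\le P_ne^2+2\langle P_n(UW),\hat\vartheta-\vartheta\rangle+n^{-1/2}(\|\vartheta\|^2-\|\hat\vartheta\|^2)\\&\le P_ne^2+2n^{-1/2}\|\vartheta\|^2+2n^{1/2}\|P_n(UW)\|^2 .\end{aligned}$$
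Here $\mathbb E[UW]=0$, and $\mathbb E[U^2\|W\|^2]\le C$ by the fourth moment bounds. With $t=n^{-1/4}$ we obtain $\mathbb EP_n(\hat U-U)^2\le Cn^{-s/2}$.

Under $H_0$, (B1) forces $\|\rho\|\le L$. Taking $\vartheta=(\beta,\rho)$ and $e=0$ then gives the bound $Cn^{-1/2}$. ∎

## B Proof of theorems

**Proof of Theorem 3.1.** Normalize $\|f\|_2=1$. We treat separate and joint projections in turn.

*Part 1: $K$ separate directions.* Let $b\ge0$ be arbitrary and put $K'=K^{1/(1+b)}$. Take $\sigma=C_3\ell_{K'}$, where $C_3\ge e$ is chosen below. By (3),
$$e^{H_\sigma}\le K'C_3^{-J}. \tag{12}$$
In particular $J+H_\sigma\le\log K$, so
$$M\le1+\log K+C_3^2\ell_{K'}^2/\tau^2+\log\|f\|_4 . \tag{13}$$
We show that, for a constant $B$, one of $K$ independent standard Gaussian sequences lies in $\mathcal C_B$ with probability at least $1-\eta$.

Suppose first that $J=0$. By (5), Lemma A.5 applies to $G=R_0N$ for any constant $R_0$. Hence $N+y^\circ/(tR_0)\in\mathcal C_B$ with probability at least $1-\eta/2$. The law of this sequence is within $|y^\circ|/R_0$ of the law of $N$ in total variation. For $R_0$ large, $\mathbb P(N\in\mathcal C_B)\ge1-\eta$.

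Now let $J\ge1$ and put $G_j=N_j/\{\sqrt J\max(1,w_j)\}$. By (5), $\mathbb E|wG|^2\le C$. Apply Lemma A.5 with error probability $1/4$, and set $u=\sqrt J\,y^\circ/t$. The sequence
$$N^\circ_j=u_j+N_j/\max(1,w_j)$$
is a positive multiple of $y^\circ+tG$, so it lies in $\mathcal C_B$ with probability at least $3/4$.

The law of $N^\circ$ differs from that of $N$ in only finitely many coordinates. Its density with respect to the law of $N$ is, at a point $y$, at most
$$\exp\{(1+b)H_\sigma+\Lambda(y)\},\qquad\Lambda(y)=\frac12\sum_{j\le J}y_j^2+\Big|\sum_{j>J}u_jy_j\Big| .$$
Since $|u|^2\le CJ$, we have $\mathbb E\Lambda(N^\circ)\le CJ$. Thus $\Lambda(N^\circ)\le C_4J$ with probability at least $3/4$, where $C_4$ does not depend on $C_3$. Changing measure on the intersection of the two events and using (12),
$$\mathbb P(N\in\mathcal C_B)\ge\tfrac12e^{-(1+b)H_\sigma-C_4J}\ge\frac{(C_3e^{-C_4})^J}{2K}.$$
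For $C_3$ large this is at least $K^{-1}\log(1/\eta)$. The probability that all $K$ sequences miss $\mathcal C_B$ is then at most $\eta$.

With (13), this proves the theorem in setting (G). In setting (P) we have $\ell_{K'}\asymp(1+\log K)^{-a/2}$. Using one direction from each block therefore proves the theorem when $q\le3+\log K$.

*Part 2: one block of $q>3+\log K$ directions, in setting (P).* Take $\sigma^2=\lambda_{\lfloor(q-1)/2\rfloor}$. Then $q\ge2J+3$ and $\sigma\asymp\ell$. Moreover
$$H_\sigma\le\tfrac12\sum_{j\le J}\log(\lambda_j/\lambda_{J+1})\le CJ,$$
so $M\le C(q+\ell^2/\tau^2+\log\|f\|_4)$.

Let $\mathcal L$ be a $(J+1)$-dimensional space of finitely supported sequences that contains $y^\circ$ and the first $J$ coordinate vectors. Let $N^\perp$ be the component of $N$ orthogonal to $\mathcal L$. Its first $J$ coordinates vanish, and the others have variance at most one.

Put $\varrho=R_0/\sqrt{J+1}$, with a constant $R_0$ chosen below. By (5), Lemma A.5 applies to $G=\varrho N^\perp$. It gives $t\in[1,2]$ with
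$$\mathbb P(y^\circ+t\varrho N^\perp\in\mathcal C_B)\ge1-\eta/2. \tag{14}$$

Let $N^1,\dots,N^q$ be the Gaussian sequences of the first block. Their components in $\mathcal L$ form a $(J+1)\times q$ standard Gaussian matrix $\mathbf A$, which is independent of their orthogonal components. Identify $y^\circ$ with its coordinate vector in $\mathcal L$, and let $x_0$ be the minimum norm solution of $\mathbf Ax=y^\circ$. The mean of an inverse Wishart matrix gives
$$\mathbb E|x_0|^2=\frac{|y^\circ|^2}{q-J-2}\le\frac C{J+1}.$$
For $R_0$ large, $|x_0|\le\varrho$ with probability at least $1-\eta/2$.

On that event, add to $x_0$ an element of $\ker\mathbf A$, chosen as a function of $\mathbf A$, to obtain a solution $x$ with $|x|=t\varrho$. Conditionally on $\mathbf A$, the sequence $\sum_lx_lN^l$ has exactly the law of $y^\circ+t\varrho N^\perp$. By (14), the span of the block meets $\mathcal C_B$ with probability at least $1-\eta$. ∎

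**Proof of Theorem 3.2.** Periodic ridge functions are a familiar source of hard instances in learning theory; see Shamir (2018). The task here is to place the ridge away from all $K$ subspaces.

There is an integer $J\ge q$ such that
$$\prod_{j=1}^J\lambda_{q+j}^{1/2}\ge K(c_1\ell)^J. \tag{15}$$
In setting (P), take $J=q+\lceil\log K\rceil$. In setting (G), take $J$ attaining the supremum in (3) up to a factor of two, and use $(\lambda_{J+1}/\lambda_1)^{1/(2J)}\ge c$, which follows from (A2).

Let $d=q+J\le2J$ and $\omega=(2d)^{-1/2}\sum_{j\le d}N_je_j$, with $N$ independent of the subspaces. By Markov's inequality, $\mathbb P(\|\omega\|\le1)\ge1/2$.

Fix a subspace $V$ of dimension at most $q$. Since $X$ is Gaussian, $\operatorname{Var}(X^\omega\mid X^V)=|v^\perp|^2$, where $v^\perp$ is the component of $(\lambda_j^{1/2}\omega_j)_j$ orthogonal to $\{(\lambda_j^{1/2}h_j)_j:h\in V\}$. As a function of $N$, the vector $v^\perp$ is Gaussian. By eigenvalue interlacing, the $j$th eigenvalue of its covariance is at least $\lambda_{q+j}/(4J)$ for $j\le J$.

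The unit ball of $\mathbb R^J$ has volume at most $(2\pi e/J)^{J/2}$. Bounding the density of the $J$ leading principal coordinates by its maximum, and using (15),
$$\mathbb P(|v^\perp|\le x)\le\frac{(2\sqrt e\,x)^J}{\prod_{j\le J}\lambda_{q+j}^{1/2}}\le\frac1K\Big(\frac{2\sqrt e\,x}{c_1\ell}\Big)^J .$$
For $x=\eta c_1\ell/(4\sqrt e)$ this is at most $\eta/(2K)$. Take a union bound over $k$, condition on $\|\omega\|\le1$, and apply Fubini's theorem. This yields a fixed $\omega$ satisfying (4).

Finally, $\mathbb E\cos^2(X^\omega/\tau)\ge1/2$ and $\operatorname{Lip}(f)\le1/\tau$. The conditional law of $X^\omega$ given $X^{V_k}$ is Gaussian, so on the event (4),
$$|\mathbb E[f(X)\mid X^{V_k}]|\le\exp\{-c\ell^2/(2\tau^2)\}.$$
This bounds $D(f,V_k)$. ∎

**Proof of Theorem 3.3.** Take $c_0\le1/4$, so that $\sqrt{qK}\le n^{1/4}$ for large $n$. Under $H_0$ we have $f=0$, and Lemma A.7 gives $\mathbb ET_n\le Cn^{1/4}$. Markov's inequality gives the bound on the level.

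Now let $P\in\mathcal P_1(\delta_n)$ with $C_0\ge1$. By Lemma A.6, $\|f\|_2\ge c\delta_n$, $\|f\|_4\le C$, and $f$ has resolution $\tau=c\delta_n^{1/s}$. Thus
$$\ell^2/\tau^2\le CC_0^{-2/s}\log n .$$
We have $\ell\ge\lambda_1^{1/2}/K$ in setting (G) and $\ell\ge(\log n)^{-a/2}$ in setting (P). In both cases $\log(1/\delta_n)\le\log K+C\log\log n$.

By Theorem 3.1, with probability at least $1-\eta/2$,
$$\max_kD(f,V_k)\ge\exp\{-C(c_0+C_0^{-2/s})\log n-C\log\log n\}.$$
Choose $c_0$ small and $C_0$ large, so that the right side is at least $n^{-s/8}$ for large $n$. On this event, Lemma A.7 and Markov's inequality show that
$$T_n\ge\tfrac12n^{1/2-s/8}>n^{1/3}$$
with conditional probability at least $1-Cn^{-s/8}$. The same argument applies with $U_i$ in place of $\hat U_i$. ∎

**Proof of Theorem 3.4.** In every law constructed below, $\beta=0$, $\Pi m=0$, and $Z\sim N(0,I_p)$ is independent of $X$ and the error. Consequently $U=Y$. We write $\varepsilon_0$ for an independent $N(0,1)$ variable.

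*Part (i).* Take $\omega$ and $c$ from Theorem 3.2, and define $\tau$ by $c\ell^2/\tau^2=4\log(nK)$. For large $n$, $\tau\le1$. Consider
$$P_1:\ Y=\tau^s\cos(X^\omega/\tau)+\varepsilon_0,\qquad P_0:\ Y=\tau^s\cos\Theta+\varepsilon_0,$$
where $\Theta$ is uniform on $[0,2\pi]$ and independent of everything else. Then $P_0\in\mathcal P_0$, with $m=0$.

Under $P_1$ the function $m$ is even, so $\Pi m=0$ and $\Delta(m)\ge\tau^s/\sqrt2$. Also
$$|m(x)-m(y)|\le\tau^s\min(2,\|x-y\|/\tau)\le2\|x-y\|^s .$$
Hence $P_1\in\mathcal P_1(\tau^s/\sqrt2)$.

Fix subspaces satisfying (4). Given $X^{V_k}$, the variable $X^\omega/\tau$ is Gaussian with variance $v\ge4\log(nK)$. By the Fourier series of the wrapped Gaussian density, its law modulo $2\pi$ is within
$$\sum_{l\ge1}e^{-l^2v/2}\le2(nK)^{-2}$$
of the uniform law in total variation. The laws of $S_k$ under $P_1$ and $P_0$ therefore differ by at most $2/(nK^2)$.

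Draw $(S_1,\dots,S_K)$ under $P_1$. By maximal coupling, attach to each $S_k$ a sample $S_k^0$ having the law of $S_k$ under $P_0$. With probability at least $1-2/n$, $S_k^0=S_k$ for all $k$. By the definition of level, the test rejects on $(S_1^0,\dots,S_K^0)$ with probability at most $\alpha$. Adding the probability that (4) fails proves (i).

To verify Remark 3.3, compare $P_1$ with the null law $Y=\varepsilon_0$. The marked processes differ by $n^{-1/2}\sum_im(X_i)\mathbf 1_{\{X_i^h\le x\}}$. By (11) and Theorem 3.2, on the event (4) the supremum of this difference has mean at most $C\tau^s\sqrt{qK}+n^{-3/2}$. This tends to zero for fixed $K$ and $q$.

*Part (ii).* We construct a random Lipschitz function whose values at the sample points are almost independent. The construction uses a race of exponential variables, a standard coupling device; see Angel and Spinka (2019).

For $v\in\{-1,1\}^J$ put
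$$p_v(\xi)=\prod_{j\le J}\frac{e^{v_j\xi_j}}{2\cosh\xi_j},\qquad\text{so that}\quad\sum_vp_v(\xi)=1 .$$
If $\xi$ and $\xi'$ are independent, then
$$\mathbb E\sum_v\sqrt{p_v(\xi)p_v(\xi')}=\chi^J,\qquad\chi=2\Big(\mathbb E\sqrt{e^{\xi_1}/(2\cosh\xi_1)}\Big)^2 .$$
Jensen's inequality gives $\chi<1$. Choose $J\asymp\log n$ with $\chi^J\le n^{-4}$.

Let $E_v$ be independent standard exponential variables, and define
$$\mathcal T(\xi)=\min_v\frac{E_v}{p_v(\xi)},\qquad R(\xi)=2e^{-\mathcal T(\xi)}-1 .$$
For each fixed $\xi$, $\mathcal T(\xi)$ is standard exponential and $R(\xi)$ is uniform on $(-1,1)$.

Since $|\partial_j\log p_v|\le2$, the function $\log\mathcal T$ is $2\sqrt J$-Lipschitz in $\xi$. So is $R$, because $u\mapsto2\exp(-e^u)$ is $1$-Lipschitz. Regard $R$ as a function on $\mathcal H$ and put $\tau=(\lambda_J/J)^{1/2}\asymp(\log n)^{-(a+1)/2}$. Then
$$\tau^s|R(x)-R(y)|\le2\tau^s\min(1,\|x-y\|/\tau)\le2\|x-y\|^s . \tag{16}$$

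Given independent score vectors $\xi^1,\dots,\xi^n$, assign each $v$ to an index $i$ that maximizes $p_v(\xi^i)$. Define $\mathcal T_i'$ like $\mathcal T(\xi^i)$, but replace $E_v$ by a fresh exponential variable whenever $v$ is not assigned to $i$. The $\mathcal T_i'$ are then i.i.d. standard exponential and independent of the covariates.

Given the covariates, a particular $v$ attains either minimum with probability $p_v(\xi^i)$. Hence
$$\mathbb P(\mathcal T_i'\ne\mathcal T(\xi^i)\mid\xi^1,\dots,\xi^n)\le2\sum_{v\text{ not assigned to }i}p_v(\xi^i)\le2\sum_{l\ne i}\sum_v\sqrt{p_v(\xi^i)p_v(\xi^l)} .$$
Outside an event of probability $2n^2\chi^J$, the values $R(X_i)$ therefore coincide with i.i.d. uniform variables independent of the covariates.

Apply the same coupling to two independent points $\xi,\xi'$. Since $\Pi R$ involves only $\xi_1,\dots,\xi_J$, we obtain
$$\mathbb E\big(\|R\|_2^2-\tfrac13\big)^2=\mathbb E\big[(R(\xi)^2-\tfrac13)(R(\xi')^2-\tfrac13)\big]\le Cn^{-4},$$
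$$\mathbb E\|\Pi R\|_2^2=\mathbb E\Big[R(\xi)R(\xi')\sum_{j\le J}\xi_j\xi_j'\Big]\le C\sqrt J\,n^{-2}.$$

Let $m=\tau^s(R-\Pi R)$ and $Y=m(X)+\varepsilon_0$. We have $\operatorname{Lip}(\Pi R)\le\lambda_J^{-1/2}\|\Pi R\|_2$. By (16) and the last two displays, this law belongs to $\mathcal P_1(\tau^s/2)$ with probability $1-o(1)$ over $(E_v)$.

Now average the law of the sample over $(E_v)$. Because the noise is Gaussian, dropping $\Pi R$ changes this mixture by at most $(n\,\mathbb E\|\Pi R\|_2^2)^{1/2}=o(1)$ in total variation. By the coupling, the resulting mixture is within $o(1)$ of an i.i.d. sample from the null law $Y=\tau^sR'+\varepsilon_0$, where $R'$ is an independent uniform variable on $(-1,1)$.

The average power of a test of level $\alpha$ is thus at most $\alpha+o(1)$. Since $U=Y$ under all these laws, the bound also covers projection tests. ∎

**Proof of Theorem 3.5.** With $U_i$ in place of $\hat U_i$, the test $\{T_n>n^{1/3}\}$ is a projection test. By (11) and a union bound, its null rejection probability is at most $CqKn^{-2/3}$ under any coupling of the blocks. It therefore has level $\alpha$ for large $n$ in the range of Theorem 3.3.

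For $K\le n^{c_0}$ we have $\log(nK)\asymp\log n$. Theorems 3.3 and 3.4(i) then give the first rate.

In setting (P), retain $K_0=\min(K,\lfloor n^{c_0}\rfloor)$ blocks and $q_0=\min(q,\lfloor c_0\log n\rfloor)$ directions per block. Then
$$q_0+\log K_0\asymp\min(q+\log K,\ \log n),$$
and Theorem 3.3 gives the upper bound. The lower bound follows from Theorem 3.4(i) when $q+\log K\le\log n$, and from Theorem 3.4(ii) otherwise.

Theorem 3.3 also covers the feasible statistic. Together with Theorem 3.4(ii), it shows that the minimax rate over all tests is $(\log n)^{-s(a+1)/2}$. This proves the last assertion. ∎

**Proof of Proposition 4.1.** For this spectrum,
$$\ell_K=\sup_{J\ge1}\exp\Big\{-\frac{\log K}J-\frac{\nu(J+1)}4\Big\}\asymp e^{-\sqrt{\nu\log K}} .$$
Part 1 of the proof of Theorem 3.1 holds for every $b$, with $\ell=\ell_{K'}$ and $K'=K^{1/(1+b)}$. The proof of Theorem 3.3 then gives the upper bound.

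For the lower bound, take $\omega=e_J$ and put $u_j=\lambda_j^{(1+b)/2}N_j$. Then
$$\operatorname{Var}(X^\omega\mid X^h)=\lambda_J(1-u_J^2/|u|^2),$$
which is at least $\lambda_J/2$ unless $\sum_{j<J}u_j^2\le u_J^2$. Condition on $u_J$ and bound the density of $(u_j)_{j<J}$ by its maximum. The exceptional event has probability at most
$$\frac{\Gamma(J/2)}{\sqrt\pi\,\Gamma((J+1)/2)}\prod_{j<J}\Big(\frac{\lambda_J}{\lambda_j}\Big)^{(1+b)/2}\le e^{-(1+b)\nu J(J-1)/4},$$
where $\Gamma(\cdot)$ is here the gamma function.

Let $J$ be the smallest integer for which the right side is at most $\eta/K$. Then $\lambda_J^{1/2}\ge c\ell_{K'}$, so (4) holds with $\ell=\ell_{K'}$ with probability at least $1-\eta$. The proof of Theorem 3.4(i) now applies without change. ∎
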